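# A short proof for sparse and debiased adaptive Huber regression in distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma, Gao, Wang and Lian (2025) obtained convergence rates and limiting distributions for two debiased adaptive Huber estimators for distributed data, one based on aggregation and one on a communication-efficient surrogate loss. We give a short, self-contained proof of their main rate theorem. Few errors exceed the robustification parameter, so the Huber gradient is nearly affine on a fixed $\ell_1$ ball. Bernstein's inequality for scalar averages shows this, and the rest of the proof is deterministic. The argument uses fewer conditions and reduces the remainder of the aggregated estimator from $s^{3/2}M\log p/N$ to $sM\log p/N$. The same lemmas give the rate of the multi-round estimator, after a necessary correction to its printed penalty level. Asymptotic normality and the rates after thresholding follow as corollaries.

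*Key words and phrases:* Bahadur representation; Bernstein's inequality; debiased lasso; divide-and-conquer; heavy-tailed errors; surrogate loss.

## 1. Introduction

When $N$ observations are spread over $M$ sites and cannot be pooled, a regression with $p$ covariates and sparsity $s$ is usually fitted in one of two ways. The aggregated approach debiases a lasso estimator at each site and averages the results (Lee et al., 2017; Battey et al., 2018). The communication-efficient surrogate likelihood (CSL) approach repeatedly corrects a local loss with the global gradient (Wang et al., 2017; Jordan et al., 2019). The first needs one round of communication, while the second tolerates many more sites.

For heavy-tailed or asymmetric errors, the squared loss can be replaced by a Huber loss whose robustification parameter grows with the sample size (Fan et al., 2017; Sun et al., 2020). Han et al. (2022) studied post-selection inference with the Huber loss, and Luo et al. (2022) analyzed the penalized CSL estimator. Ma et al. (2025) then constructed debiased estimators for both distributed approaches. Their main result, Theorem 1, bounds the $\ell_\infty$ error of the aggregated estimator by $\sqrt{\log p/N}+s^{3/2}M\log p/N$. Their Theorem 4 is its CSL counterpart.

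The existing theory has several layers. The penalized Huber estimator is analyzed through localized restricted eigenvalues (Sun et al., 2020). The CSL iterates are confined to a cone and controlled by a further probability bound in each round (Luo et al., 2022). The approximation bias is handled through the minimizer of the population Huber loss (Wang et al., 2021), and debiasing requires an additional expansion. The more direct argument of Wang et al. (2017) assumes a bounded third derivative, which the Huber loss lacks. The supplement containing the proofs of Ma et al. (2025) was not available to us, so this comparison rests on their main text and on the earlier literature.

In this paper, one inequality replaces these layers. The proof has three steps. **(i)** On the unit $\ell_1$ ball around the true parameter, increments of the Huber score agree with those of least squares, except at a few observations that do not depend on the point in the ball. This gives a uniform linear approximation of the gradient. **(ii)** One deterministic lemma turns such an approximation into an error bound. It covers the local estimators, the nodewise regressions and every CSL round. **(iii)** One algebraic identity expands both debiased estimators. We use no empirical process theory, restricted eigenvalue theorem or previously established lasso rate. The population Huber minimizer does not enter the proofs of the rates.

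The ingredients have precedents. Sun et al. (2020, Lemma 1 of the arXiv version) set aside the large errors to bound the Huber Hessian from below. We use that device for a two-sided gradient bound, in a norm that also controls debiasing. Step (ii) combines a standard convexity argument (Negahban et al., 2012) with entrywise approximation of the Gram matrix (van de Geer and Bühlmann, 2009). The nodewise bound follows van de Geer et al. (2014), the CSL recursion follows Wang et al. (2017), and the thresholding step follows Lee et al. (2017). All of these steps are proved here.

Sections 2 and 3 state the results for the aggregated and CSL estimators, and Section 4 concludes. Complete proofs are in the Supplementary Material below.

## 2. Debiased estimator via aggregation

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $e_j$ for the $j$th unit vector, $u_{-j}$ for $u$ without its $j$th entry, and $\Theta_j$ for the $j$th row of a matrix $\Theta$. With local sample size $n=N/M$, put
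$$\delta_n=\sqrt{\log p/n},\qquad \delta_N=\sqrt{\log p/N}.$$
Limits are taken as $n,p\to\infty$; Remark S1 covers bounded $p$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n,M,p,s$, the site, the coordinate or the round.

### 2.1 Local adaptive Huber estimators

The observations are i.i.d. from
$$y_i=x_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,N,$$
and site $m$ holds the $n$ observations indexed by $\mathcal I_m$. The Huber loss $\ell_\tau$ has $\ell_\tau(0)=0$ and derivative $\psi_\tau(z)=\max\{-\tau,\min(z,\tau)\}$. Define
$$L_{m,\tau}(\beta)=\frac1n\sum_{i\in\mathcal I_m}\ell_\tau(y_i-x_i^\top\beta),\qquad L_\tau=\frac1M\sum_{m=1}^ML_{m,\tau}.$$
The local estimator is
$$\hat\beta_m\in\operatorname*{argmin}_{\beta}\{L_{m,\tau_n}(\beta)+\lambda_m\|\beta\|_1\}.\tag{2.1}$$

### 2.2 Debiasing, aggregation and thresholding

Let $\Xi=E(x_ix_i^\top)$, $\Omega=\Xi^{-1}$ and $S_m=n^{-1}\sum_{i\in\mathcal I_m}x_ix_i^\top$. Let $\gamma_j^*$ minimize $E(x_{i,j}-x_{i,-j}^\top\gamma)^2$. Site $m$ estimates it by the nodewise lasso
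$$\hat\gamma_j^{(m)}\in\operatorname*{argmin}_\gamma\Big\{\frac1{2n}\sum_{i\in\mathcal I_m}(x_{i,j}-x_{i,-j}^\top\gamma)^2+\omega_{jm}\|\gamma\|_1\Big\}.\tag{2.2}$$
Let $\hat\rho_j^{(m)}\in\mathbb R^p$ have $j$th entry $1$ and remaining entries $-\hat\gamma_j^{(m)}$. Define a matrix $\Theta^{(m)}(\beta)$ by its rows,
$$\Theta_j^{(m)}(\beta)=\frac{\hat\rho_j^{(m)\top}}{(S_m\hat\rho_j^{(m)})_j\,\pi_m(\beta)},\qquad \pi_m(\beta)=\frac1n\sum_{i\in\mathcal I_m}I(|y_i-x_i^\top\beta|\le\tau_n),$$
and put $\hat\Theta^{(m)}=\Theta^{(m)}(\hat\beta_m)$. In matrix form, the aggregated debiased estimator of Ma et al. (2025) is
$$\bar\beta^{\mathbf d}=\frac1M\sum_{m=1}^M\big\{\hat\beta_m-\hat\Theta^{(m)}\nabla L_{m,\tau_n}(\hat\beta_m)\big\}.\tag{2.3}$$
Its sparse version is $\mathcal T_\nu(\bar\beta^{\mathbf d})$, where $\mathcal T_\nu$ sets to zero every entry of absolute value less than $\nu$.

### 2.3 Theoretical results

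**(C1)** The error $\varepsilon_i$ is independent of $x_i$ and has a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$.

**(C2)** $x_{i,1}\equiv1$, $\|x_i\|_\infty\le B$, and the eigenvalues of $\Xi$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.

**(C3)** The vector $\beta^*$ and each row of $\Omega$ have at most $s$ nonzero entries, and $\max_j|x_{i,-j}^\top\gamma_j^*|\le B$. Moreover, $s^2M\log p/N=(s\delta_n)^2\to0$ and $\log M=O(\log p)$.

**(C4)** $\tau_n\asymp\sigma/\delta_n$ and $\tau_N\asymp\sigma/\delta_N$. The penalties $\lambda_m$ and $\omega_{jm}$ are of order $\delta_n$ and at least $A\delta_n$, for a sufficiently large constant $A$.

These conditions are taken from Ma et al. (2025). Our $s$ is the larger of their two sparsity levels, which they assume to be of the same order. Condition (C4) spells out the usual lasso convention that a penalty of a stated order has a large enough constant. We do not need their assumptions of bounded kurtosis, absolutely continuous errors or a unique Huber location.

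The leading term of both estimators has the form
$$W_\tau=\frac1N\sum_{i=1}^N\Omega x_i\psi_\tau(\varepsilon_i)=-\Omega\nabla L_\tau(\beta^*).$$

**Theorem 1.** *Under (C1)–(C4), with probability $1-O(p^{-1})$,*
$$\|\bar\beta^{\mathbf d}-\beta^*-W_{\tau_n}\|_\infty\lesssim\frac{sM\log p}{N},\tag{2.4}$$
*and*
$$\|\bar\beta^{\mathbf d}_{-1}-\beta^*_{-1}\|_\infty\lesssim\sqrt{\frac{\log p}{N}}+\frac{sM\log p}{N},\qquad |\bar\beta^{\mathbf d}_1-\beta_1^*|\lesssim\sqrt{\frac{M\log p}{N}}+\frac{sM\log p}{N}.$$
*If also $E|\varepsilon|^3<\infty$, then on the same event*
$$\|\bar\beta^{\mathbf d}-\beta^*\|_\infty\lesssim\sqrt{\frac{\log p}{N}}+\frac{sM\log p}{N}.$$

**Remark 1.** This implies Theorem 1 of Ma et al. (2025), which has $s^{3/2}$ in place of $s$. For the slopes, it gives under a finite variance the rate that Lee et al. (2017) obtained for least squares with sub-Gaussian errors.

To state the expansion in the form used by Ma et al. (2025), let $\alpha_\tau$ minimize $E\ell_\tau(\varepsilon-\alpha)$ and put $\varepsilon_{i,\tau}=\varepsilon_i-\alpha_\tau$. Section S3 shows that $\alpha_\tau$ is unique for large $\tau$.

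**Corollary 1.** *Assume (C1)–(C4) and $M=o\{\sqrt N/(s\log p)\}$. If $j\ge2$ or $E|\varepsilon|^3<\infty$, then*
$$\bar\beta_j^{\mathbf d}-\beta_j^*=\frac1N\sum_{m=1}^M\hat\Theta_j^{(m)}\sum_{i\in\mathcal I_m}x_i\psi_{\tau_n}(\varepsilon_{i,\tau_n})+o_p(N^{-1/2}),$$
*and $\sqrt N(\bar\beta_j^{\mathbf d}-\beta_j^*)/\sigma_j\xrightarrow{d}N(0,1)$, where $\sigma_j^2=\Omega_{jj}E\psi_{\tau_n}^2(\varepsilon_{i,\tau_n})/\{P(|\varepsilon_{i,\tau_n}|\le\tau_n)\}^2$.*

**Corollary 2.** *Assume (C1)–(C4), $E|\varepsilon|^3<\infty$ and $M=O\{\sqrt{N/(s^2\log p)}\}$. Let $\nu=C_0\delta_N$ with $C_0$ sufficiently large. With probability $1-O(p^{-1})$,*
$$\|\mathcal T_\nu(\bar\beta^{\mathbf d})-\beta^*\|_\infty\lesssim\sqrt{\frac{\log p}{N}},\qquad\|\mathcal T_\nu(\bar\beta^{\mathbf d})-\beta^*\|_2\lesssim\sqrt{\frac{s\log p}{N}}.$$

**Remark 2.** These corollaries give Theorems 2 and 3 and Corollary 1 of Ma et al. (2025). In each case the permitted number of sites is larger by a factor of $\sqrt s$.

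## 3. Debiased estimator via CSL

### 3.1 Multi-round estimator and its debiased version

With site $m$ as the central site, the surrogate loss at a current estimate $\beta'$ is
$$\tilde L_m(\beta\mid\beta')=L_{m,\tau_n}(\beta)-\langle\nabla L_{m,\tau_n}(\beta')-\nabla L_{\tau_N}(\beta'),\beta\rangle.$$
Starting from $\tilde\beta_m^{[0]}=\hat\beta_m$, compute
$$\tilde\beta_m^{[t]}\in\operatorname*{argmin}_\beta\{\tilde L_m(\beta\mid\tilde\beta_m^{[t-1]})+\tilde\lambda_m^{[t]}\|\beta\|_1\},\qquad t=1,\dots,T.\tag{3.1}$$
Put $\tilde\Theta^{(m)}=\Theta^{(m)}(\tilde\beta_m^{[T]})$, the matrix in Theorem 5 of Ma et al. (2025). The gradient of $\tilde L_m(\cdot\mid\beta')$ at $\beta'$ is $\nabla L_{\tau_N}(\beta')$, so the debiased estimators are
$$\tilde\beta_m^{\mathbf d}=\tilde\beta_m^{[T]}-\tilde\Theta^{(m)}\nabla L_{\tau_N}(\tilde\beta_m^{[T]}),\qquad\tilde\beta_{all}^{\mathbf d}=\frac1M\sum_{m=1}^M\tilde\beta_m^{\mathbf d}.$$

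### 3.2 Theoretical results

Set $\tilde\lambda_m^{[0]}=\lambda_m$ and choose the later penalties so that
$$A\big(\delta_N+s\delta_n\tilde\lambda_m^{[t-1]}\big)\le\tilde\lambda_m^{[t]}\lesssim\delta_N+s\delta_n\tilde\lambda_m^{[t-1]}.\tag{3.2}$$

**Theorem 2.** *Assume (C1)–(C4), (3.2) and $T\gtrsim\log M$. With probability $1-O(p^{-1})$, all problems (3.1) have solutions, and every $\tilde\beta^{\mathbf d}\in\{\tilde\beta_1^{\mathbf d},\dots,\tilde\beta_M^{\mathbf d},\tilde\beta_{all}^{\mathbf d}\}$ satisfies*
$$\|\tilde\beta^{\mathbf d}-\beta^*-W_{\tau_N}\|_\infty\lesssim\frac{s\sqrt M\log p}{N}\tag{3.3}$$
*and*
$$\|\tilde\beta^{\mathbf d}-\beta^*\|_\infty\lesssim\sqrt{\frac{\log p}{N}}+\frac{s\sqrt M\log p}{N}.$$

**Remark 3.** The last bound is the conclusion of Theorem 4 of Ma et al. (2025), but the penalty differs from the one printed in their accepted manuscript. The smallest choice in (3.2) has order $\delta_N+(As\delta_n)^t\delta_n$, as in Luo et al. (2022, Theorem 3.2 and Corollary 3.1). The printed order is $\delta_N+(s\delta_n)^t\delta_N$, whose last factor appears to be a misprint for $\delta_n$. With a sufficiently large constant, the printed choice satisfies (3.2) when $s\delta_n^2\lesssim\delta_N$. Outside that range the estimator may fail to exist, so some correction is necessary.

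**Proposition 1.** *Let $\beta^*=e_1$, $\varepsilon_i\sim N(0,1)$, $p=n^3$ and $M=n^2$, and let $x_{i,2},\dots,x_{i,p}$ be independent uniform signs. Assume (C4) and $\tilde\lambda_1^{[1]}\lesssim\delta_N$. With probability tending to one, the objective in (3.1) for $m=t=1$ is unbounded below.*

This example satisfies all the model and growth conditions of Ma et al. (2025). Under (3.2), their Theorems 5 and 6 and Corollary 2 follow from Theorem 2.

**Corollary 3.** *Assume the conditions of Theorem 2 and $M=o\{N/(s^2\log^2p)\}$. If $j\ge2$ or $E|\varepsilon|^3<\infty$, then, uniformly in $m$,*
$$\tilde\beta_{m,j}^{\mathbf d}-\beta_j^*=\frac1N\tilde\Theta_j^{(m)}\sum_{i=1}^Nx_i\psi_{\tau_N}(\varepsilon_{i,\tau_N})+o_p(N^{-1/2}).$$
*Averaging over $m$ gives the expansion of $\tilde\beta^{\mathbf d}_{all,j}$. Each estimator in Theorem 2 satisfies $\sqrt N(\tilde\beta_j^{\mathbf d}-\beta_j^*)/\varrho_j\xrightarrow{d}N(0,1)$ in its $j$th coordinate, where $\varrho_j^2=\Omega_{jj}E\psi_{\tau_N}^2(\varepsilon_{i,\tau_N})/\{P(|\varepsilon_{i,\tau_N}|\le\tau_n)\}^2$.*

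**Corollary 4.** *Under the conditions of Theorem 2, let $\nu=C_0\delta_N$ with $C_0$ sufficiently large. With probability $1-O(p^{-1})$, each $\mathcal T_\nu(\tilde\beta^{\mathbf d})$ satisfies the two bounds of Corollary 2.*

## 4. Conclusion

A uniform linear approximation of the Huber gradient supplies the curvature of the local loss, the contraction of the CSL iteration and the remainder after debiasing. All the rate bounds therefore hold on one event, whatever the number of rounds. The proof relies on bounded covariates and on $s^2\log p=o(n)$, both assumed by Ma et al. (2025). It does not replace the finer analyses of the penalized estimator under the weaker scaling $s\log p=o(n)$.

## Supplementary Material

### S1. Four lemmas

Throughout, $n$ is sufficiently large. We first record two facts.

The normal equations for $\gamma_j^*$ show that $\rho_j=\Omega e_j/\Omega_{jj}$ has $j$th entry $1$ and remaining entries $-\gamma_j^*$. Also $C_{\max}^{-1}\le\Omega_{jj}\le C_{\min}^{-1}$. Hence $|\Omega_jx_i|=\Omega_{jj}|x_{i,j}-x_{i,-j}^\top\gamma_j^*|\le2B/C_{\min}$, and so
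$$\|x_i\|_*\lesssim1,\qquad\text{where }\|v\|_*=\max\{\|v\|_\infty,\|\Omega v\|_\infty\}.\tag{S.1}$$

Next put $\mu_\tau=E\psi_\tau(\varepsilon)$. Since $E\varepsilon=0$, we have $|\mu_\tau|\le E\{|\varepsilon|I(|\varepsilon|>\tau)\}$. Since $x_{i,1}=1$, we have $Ex_i=\Xi e_1$. Therefore
$$EW_\tau=\mu_\tau e_1,\qquad|\mu_\tau|\le\min\{\sigma^2/\tau,\ E|\varepsilon|^3/\tau^2\}.\tag{S.2}$$
Thus the bias affects only the intercept, as observed for the population minimizer by Wang et al. (2021).

Define the linearization error
$$R_{m,\tau}(u)=\nabla L_{m,\tau}(\beta^*+u)-\nabla L_{m,\tau}(\beta^*)-\Xi u.$$
Its average over $m$, denoted by $R_\tau(u)$, is the linearization error of $L_\tau$.

**Lemma 1.** *There are a constant $K$, not depending on the penalties, and an event $\mathcal E$ of probability $1-O(p^{-1})$ on which the following hold for all $m$ and $\tau\in\{\tau_n,\tau_N\}$.*

*(a) $\|(S_m-\Xi)u\|_*\le K\delta_n\|u\|_1$ for all $u$.*

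*(b) The set $\mathcal O_{m,\tau}=\{i\in\mathcal I_m:|\varepsilon_i|>\tau-B\}$ has at most $Kn\delta_n$ elements.*

*(c) $\|\nabla L_{m,\tau_n}(\beta^*)\|_\infty\le K\delta_n$, $\ \|\nabla L_{\tau_N}(\beta^*)\|_\infty\le K\delta_N$ and $\|W_\tau-\mu_\tau e_1\|_\infty\le K\delta_N$.*

*(d) For all $\|u\|_1\le1$,*
$$\|R_{m,\tau}(u)\|_*\le K\delta_n\|u\|_1,\qquad\|R_\tau(u)\|_*\le K\delta_n\|u\|_1.\tag{S.3}$$

*Proof.* Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that the mean $\bar Z$ of $k$ i.i.d. variables with $|Z-EZ|\le b$ and $\operatorname{var}(Z)\le v$ satisfies
$$P(|\bar Z-EZ|>t)\le2\exp\{-kt^2/(2v+2bt/3)\}.$$
Suppose $EZ^2\lesssim1$ and $|Z|\lesssim\sqrt{k/\log p}$. Then, for any fixed $a$, we have $|\bar Z-EZ|\lesssim\sqrt{\log p/k}$ with probability at least $1-2p^{-a}$.

Let $z_i$ be any coordinate of $x_i$ or $\Omega x_i$, which is bounded by (S.1). Apply the inequality at each site to
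$$z_ix_{i,l},\qquad I(|\varepsilon_i|>\tau-B),\qquad z_i\psi_{\tau_n}(\varepsilon_i),$$
and on the full sample to $z_i\psi_\tau(\varepsilon_i)$. There are $O(Mp^2)$ averages and $M\le p^{O(1)}$, so a union bound defines $\mathcal E$. Part (a) follows column by column. Part (b) follows because $P(|\varepsilon|>\tau-B)\le\sigma^2/(\tau-B)^2\lesssim\delta_n^2$. Part (c) follows from (S.2) and $\|E\nabla L_{m,\tau}(\beta^*)\|_\infty\le B|\mu_\tau|$.

For (d), write
$$R_{m,\tau}(u)=(S_m-\Xi)u+\frac1n\sum_{i\in\mathcal I_m}r_ix_i,\qquad r_i=\psi_\tau(\varepsilon_i)-\psi_\tau(\varepsilon_i-x_i^\top u)-x_i^\top u.$$
We have $|x_i^\top u|\le B\|u\|_1\le B$. If $i\notin\mathcal O_{m,\tau}$, both arguments of $\psi_\tau$ lie in $[-\tau,\tau]$, so $r_i=0$. For every $i$, $|r_i|\le B\|u\|_1$, because $\psi_\tau$ is nondecreasing and 1-Lipschitz. Now (a), (b) and (S.1) give the first bound in (S.3), after enlarging $K$. Averaging gives the second. $\square$

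From here to the end of Section S2 we work on $\mathcal E$, and all arguments are deterministic. Since $C_{\min}\le\Xi_{11}=1\le C_{\max}$, the choice $A\ge32KC_{\max}/C_{\min}$ suffices for every use of $A$ below.

**Lemma 2.** *Let $F$ be convex and continuously differentiable, let $b$ have at most $s$ nonzero entries, and let $H$ be symmetric with smallest eigenvalue at least $c>0$. Suppose that $\lambda>0$, $8s\lambda\le c$, $16s\eta<c$, and*
$$\|\nabla F(b)\|_\infty\le\lambda/2,\qquad\|\nabla F(b+u)-\nabla F(b)-Hu\|_\infty\le\eta\|u\|_1\quad\text{for }\|u\|_1\le1.$$
*Then $G=F+\lambda\|\cdot\|_1$ has a minimizer, and every minimizer $b+u$ satisfies*
$$\|u\|_1\le8s\lambda/c,\qquad\|Hu\|_\infty\le2\lambda,\qquad\|u\|_2\le4\sqrt s\,\lambda/c.$$

*Proof.* Put $r=8s\lambda/c$, so that $r\le1$ and $\eta r<\lambda/2$. Let $\|u\|_1=r$. Integrating the gradient from $b$ to $b+u$ gives
$$F(b+u)-F(b)\ge-\lambda r/2+c\|u\|_2^2/2-\eta r^2/2.$$
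The sparsity of $b$ gives $\|b+u\|_1-\|b\|_1\ge r-2\sqrt s\|u\|_2$. Since $cz^2/2-2\lambda\sqrt s\,z\ge-2s\lambda^2/c=-\lambda r/4$ for all $z$,
$$G(b+u)-G(b)\ge\lambda r/4-\eta r^2/2>0.$$
By convexity, $G>G(b)$ everywhere outside the $\ell_1$ ball of radius $r$ around $b$. So minimizers exist, and all of them lie in this ball.

At a minimizer, $\|\nabla F(b+u)\|_\infty\le\lambda$. Hence $\|Hu\|_\infty\le\lambda+\lambda/2+\eta r\le2\lambda$. Finally, $c\|u\|_2^2\le\|u\|_1\|Hu\|_\infty\le16s\lambda^2/c$. $\square$

We always apply Lemma 2 with $c=C_{\min}$, $\eta=K\delta_n$ and $\lambda\lesssim\delta_n$. The conditions $8s\lambda\le c$ and $16s\eta<c$ then hold because $s\delta_n\to0$.

**Lemma 3.** *For all $m$, $j$ and $\|\beta-\beta^*\|_1\le1$, we have $\|\Theta_j^{(m)}(\beta)-\Omega_j\|_1\lesssim s\delta_n$.*

*Proof.* By Lemma 1(a), every entry of $\Omega(S_m-\Xi)$, and hence of its transpose $S_m\Omega-I$, is at most $K\delta_n$ in absolute value. Thus
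$$\|S_m\rho_j-e_j/\Omega_{jj}\|_\infty\le KC_{\max}\delta_n.\tag{S.4}$$
The quadratic loss in (2.2) has gradient $-(S_m\rho_j)_{-j}$ at $\gamma_j^*$, whose $\ell_\infty$ norm is at most $\omega_{jm}/2$ by (S.4). Its Hessian is entrywise within $K\delta_n$ of $H=\Xi_{-j,-j}$. By Lemma 2, $h=\hat\rho_j^{(m)}-\rho_j$ satisfies $\|h\|_1\lesssim s\delta_n$ and $\|h\|_2\lesssim\sqrt s\,\delta_n$. Consequently,
$$(S_m\hat\rho_j^{(m)})_j=(S_m\rho_j)_j+(\Xi h)_j+\{(S_m-\Xi)h\}_j=\Omega_{jj}^{-1}+O(\sqrt s\,\delta_n).$$
Every $i\in\mathcal I_m\setminus\mathcal O_{m,\tau_n}$ has $|y_i-x_i^\top\beta|\le\tau_n$, so $\pi_m(\beta)=1-O(\delta_n)$. Hence $\Theta_j^{(m)}(\beta)=a(\rho_j+h)^\top$ for a scalar $a=\Omega_{jj}+O(\sqrt s\,\delta_n)$. Since $\|\rho_j\|_1\le\sqrt s\|\rho_j\|_2\le\sqrt s\,C_{\max}/C_{\min}$,
$$\|\Theta_j^{(m)}(\beta)-\Omega_j\|_1\le|a|\,\|h\|_1+|a-\Omega_{jj}|\,\|\rho_j\|_1\lesssim s\delta_n.\qquad\square$$

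**Lemma 4.** *Let $(L,\delta)$ be $(L_{m,\tau_n},\delta_n)$ or $(L_{\tau_N},\delta_N)$. If $\|u\|_1\lesssim s\delta$, $\|\Xi u\|_\infty\lesssim\delta$ and $\max_j\|\Theta_j-\Omega_j\|_1\lesssim s\delta_n$, then*
$$\|u-\Theta\nabla L(\beta^*+u)+\Omega\nabla L(\beta^*)\|_\infty\lesssim s\delta_n\delta.$$

*Proof.* Write $g=\nabla L(\beta^*+u)=\nabla L(\beta^*)+\Xi u+R$. By (S.3), $\|R\|_*\lesssim s\delta_n\delta$. With Lemma 1(c), this gives $\|g\|_\infty\lesssim\delta$. The claim follows from the identity
$$u-\Theta g+\Omega\nabla L(\beta^*)=(\Omega-\Theta)g-\Omega R.\qquad\square$$

The norm $\|\cdot\|_*$ controls $\Omega R$ directly. Bounding its entries by $\|\Omega_j\|_1\|R\|_\infty$ would cost an extra factor of $\sqrt s$.

### S2. Proofs of the theorems

**Proof of Theorem 1.** By Lemma 1(c) and (d), Lemma 2 applies to (2.1) with $b=\beta^*$ and $H=\Xi$. It gives
$$\|\hat\beta_m-\beta^*\|_1\le8s\lambda_m/C_{\min},\qquad\|\Xi(\hat\beta_m-\beta^*)\|_\infty\le2\lambda_m.\tag{S.5}$$
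Lemmas 3 and 4 then give, for every $m$,
$$\|\hat\beta_m-\hat\Theta^{(m)}\nabla L_{m,\tau_n}(\hat\beta_m)-\beta^*+\Omega\nabla L_{m,\tau_n}(\beta^*)\|_\infty\lesssim s\delta_n^2.$$
Averaging over $m$ proves (2.4). By Lemma 1(c),
$$\|\bar\beta^{\mathbf d}-\beta^*-\mu_{\tau_n}e_1\|_\infty\lesssim\delta_N+s\delta_n^2.$$
This proves the bound for the slopes. By (S.2), $|\mu_{\tau_n}|\lesssim\delta_n$ in general, and $|\mu_{\tau_n}|\lesssim\delta_n^2$ if $E|\varepsilon|^3<\infty$. These give the other two bounds. $\square$

**Proof of Theorem 2.** Iterating (3.2) gives $\tilde\lambda_m^{[t]}\lesssim\delta_N+q^t\delta_n$, where $q=O(s\delta_n)\to0$. Thus all penalties are $O(\delta_n)$. Since $T\gtrsim\log M$, we have $q^T\le M^{-1/2}$ for large $n$, so $\tilde\lambda_m^{[T]}\lesssim\delta_N$.

Fix $m$. We show by induction that $u_t=\tilde\beta_m^{[t]}-\beta^*$ exists and satisfies
$$\|u_t\|_1\le8s\tilde\lambda_m^{[t]}/C_{\min},\qquad\|\Xi u_t\|_\infty\le2\tilde\lambda_m^{[t]}.\tag{S.6}$$
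For $t=0$ this is (S.5). For $t\ge1$, the loss $F=\tilde L_m(\cdot\mid\tilde\beta_m^{[t-1]})$ differs from $L_{m,\tau_n}$ by a linear function, so it has the same linearization error. Moreover,
$$\nabla F(\beta^*)=\nabla L_{\tau_N}(\beta^*)+R_{\tau_N}(u_{t-1})-R_{m,\tau_n}(u_{t-1}).$$
Lemma 1, the induction hypothesis and (3.2) give
$$\|\nabla F(\beta^*)\|_\infty\le K\delta_N+16Ks\delta_n\tilde\lambda_m^{[t-1]}/C_{\min}\le\tilde\lambda_m^{[t]}/2.$$
Lemma 2 now yields (S.6).

At $t=T$, Lemmas 3 and 4 with $(L,\delta)=(L_{\tau_N},\delta_N)$ prove (3.3) for each $m$, and hence for the average. Finally, $\|W_{\tau_N}\|_\infty\lesssim\delta_N$ by Lemma 1(c) and (S.2). $\square$

**Remark S1.** If $p\ge2$ stays bounded, so do $M$ and the sparsity. Lemma 1 then holds with any prescribed probability below one, for a suitable $K$. No relation between $A$ and $K$ is needed. Indeed, $\|u\|_2^2\ge r^2/p$ when $\|u\|_1=r\le 1$, so the increment of $G$ in Lemma 2 is at least $(c/p-\eta)r^2/2-(\|\nabla F(b)\|_\infty+\lambda)r$. Every minimizer therefore has $\|u\|_1\lesssim\|\nabla F(b)\|_\infty+\lambda$, and the same proofs give both theorems in $O_p$ form.

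### S3. Proofs of the corollaries

**Proof of Corollaries 1 and 3.** Take $(\tau,\delta)=(\tau_n,\delta_n)$ for Corollary 1 and $(\tau_N,\delta_N)$ for Corollary 3. In both cases the condition on $M$ says that $s\delta_n\delta=o(N^{-1/2})$. By (2.4) or (3.3), the $j$th coordinate of the estimation error is $W_{\tau,j}+o_p(N^{-1/2})$.

The summands $\Omega_jx_i\psi_\tau(\varepsilon_i)$ of $W_{\tau,j}$ have mean $\mu_\tau I(j=1)$. By (S.2), this is $O(\delta^2)=o(N^{-1/2})$ under the stated assumptions. Their second moment is $\Omega_{jj}E\psi_\tau^2(\varepsilon)=\sigma^2\Omega_{jj}\{1+o(1)\}$. They are bounded by a constant multiple of $|\varepsilon_i|$, so Lindeberg's condition holds and
$$\sqrt N\,W_{\tau,j}/(\sigma\Omega_{jj}^{1/2})\xrightarrow{d}N(0,1).$$

It remains to pass from $\varepsilon_i$ to $\varepsilon_{i,\tau}$. The minimizers of $E\ell_\tau(\varepsilon-\alpha)$ are the zeros of the continuous nonincreasing function $\alpha\mapsto E\psi_\tau(\varepsilon-\alpha)$. This function equals $\mu_\tau$ at zero. For large $\tau$, it decreases on $[-\tau/2,\tau/2]$ at rate at least $P(|\varepsilon|\le\tau/2)\ge1/2$. So $\alpha_\tau$ is unique and $|\alpha_\tau|\le2|\mu_\tau|\lesssim\delta$. By dominated convergence, $\sigma_j^2$ and $\varrho_j^2$ both equal $\sigma^2\Omega_{jj}\{1+o(1)\}$. This proves the normal limits.

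Now apply Lemma 4 with $u=\alpha_\tau e_1$ and $\Theta=\hat\Theta^{(m)}$ or $\tilde\Theta^{(m)}$. On $\mathcal E$,
$$-\Omega_j\nabla L(\beta^*)=-\Theta_j\nabla L(\beta^*+\alpha_\tau e_1)+\alpha_\tau I(j=1)+O(s\delta_n\delta).$$
The last two terms are $o(N^{-1/2})$, and the residuals at $\beta^*+\alpha_\tau e_1$ are $\varepsilon_{i,\tau}$. Taking $L=L_{m,\tau_n}$ and averaging over $m$ gives the expansion in Corollary 1. Taking $L=L_{\tau_N}$ gives the one in Corollary 3. $\square$

**Proof of Corollaries 2 and 4.** Let $b$ be the debiased estimator in question. For large $C_0$, Theorem 1 or 2 gives $\|b-\beta^*\|_\infty<\nu$ on $\mathcal E$. Then $\mathcal T_\nu(b)$ vanishes outside the support of $\beta^*$, and $\|\mathcal T_\nu(b)-\beta^*\|_\infty\le2\nu$. Hence $\|\mathcal T_\nu(b)-\beta^*\|_2\le2\sqrt s\,\nu$. $\square$

### S4. Proof of Proposition 1

Here $\Xi=I$, $s=1$ and $\delta_N=\delta_n/n$. Each statement below holds with probability tending to one.

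Let $Z$ be the $n\times(p-1)$ matrix of signs at site 1. The diagonal entries of $ZZ^\top$ equal $p-1$, and Bernstein's inequality bounds all the others by $O(\sqrt{p\log p})$. Since $n\sqrt{p\log p}=o(p)$, the smallest eigenvalue of $ZZ^\top$ is at least $p/2$. Put $w=-Z^\top(ZZ^\top)^{-1}\mathbf 1_n$ and $v=(1,w^\top)^\top$. Then
$$x_i^\top v=0\quad(i\in\mathcal I_1),\qquad\|w\|_2^2\le2n/p,\qquad\|v\|_1\le1+\sqrt{2n}.$$

Let $u=\hat\beta_1-\beta^*$ be the error of the estimator at site 1. By (S.5), $\|u\|_1\lesssim\delta_n$. The fitted intercept is therefore positive, so the first entry of $\nabla L_{1,\tau_n}(\hat\beta_1)$ equals $-\lambda_1$. Lemma 1(c) and (d) give $u_1\le-\lambda_1/2+O(\delta_n^2)$. Lemma 1, applied to the pooled sample as a single site, also gives $\|\nabla L_{\tau_N}(\hat\beta_1)-u\|_\infty\lesssim\delta_N$.

The local loss is constant in the direction $v$, and its gradient is orthogonal to $v$. Along the ray $\{av:a\ge0\}$, the objective in (3.1) is thus affine in $a$, with slope
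$$\langle\nabla L_{\tau_N}(\hat\beta_1),v\rangle+\tilde\lambda_1^{[1]}\|v\|_1\le u_1+\|u\|_1\|w\|_2+O(\sqrt n\,\delta_N)\le-\lambda_1/2+o(\delta_n)<0.$$
Hence it is unbounded below. $\square$

## References

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *The Annals of Statistics*, **46**, 1352–1382.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *Journal of the Royal Statistical Society, Series B*, **79**, 247–265.

Han, D., Huang, J., Lin, Y. and Shen, G. (2022). Robust post-selection inference of high-dimensional mean regression with heavy-tailed asymmetric or heteroskedastic errors. *Journal of Econometrics*, **230**, 416–431.

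Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, **114**, 668–681.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research*, **18**, 115–144.

Luo, J., Sun, Q. and Zhou, W.-X. (2022). Distributed adaptive Huber regression. *Computational Statistics and Data Analysis*, **169**, 107419. Numbering follows arXiv:2107.02726.

Ma, W., Gao, J., Wang, L. and Lian, H. (2025). Sparse and debiased adaptive Huber regression in distributed data: aggregated and communication-efficient approaches. *Statistica Sinica*, **35**, 1971–1990. Statements follow the accepted manuscript SS-2022-0375.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, **27**, 538–557.

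Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association*, **115**, 254–265. arXiv:1706.06991.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, **3**, 1360–1392.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, **42**, 1166–1202.

Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. *Proceedings of Machine Learning Research*, **70**, 3636–3645. arXiv:1605.07991.

Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statistica Sinica*, **31**, 2153–2177.
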